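# Exact interpolation by a three-neuron ReLU neural ODE is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dimension at least two, a ReLU neural ODE of width $p$ interpolates any $N$ pairs with distinct inputs and distinct targets using $L=2\lceil N/p\rceil-1$ switches. We study the problem of finding the least complexity $p(L+1)$ that a given dataset requires, and prove that no algorithm solves it. For a certain fixed dimension and a certain fixed number of pairs, it is undecidable whether an integer dataset is interpolated exactly by an autonomous model with three neurons and unrestricted real weights. In fact, every recursively enumerable set is the set of interpolable members of an arithmetic progression of datasets. The weights needed by a three-neuron interpolant admit no computable bound, and the existence of a minimizer of the squared loss is undecidable. Three is the smallest width at which this occurs. For width at most two and any fixed depth, the interpolable members of such a progression form a finite or cofinite set.

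**Keywords:** Neural ODEs, Depth, Width, Simultaneous controllability, Undecidability, Hilbert's tenth problem

## 1. Introduction

A residual network [10] transforms its input by adding to it, layer after layer, the output of a shallow network. Its continuous-time counterpart is the neural ODE [6]

$$
\dot{\mathbf x}=\sum_{i=1}^p \mathbf w_i(t)\,\sigma\big(\mathbf a_i(t)\cdot \mathbf x+b_i(t)\big),\qquad t\in(0,T), \tag{1.1}
$$

where $\mathbf x,\mathbf w_i,\mathbf a_i\in\mathbb R^d$, $b_i\in\mathbb R$ and $\sigma(z)=\max\{z,0\}$. A control has *architecture* $(p,L)$ if it has width $p$ and is piecewise constant with at most $L$ discontinuities. The case $L=0$ is the autonomous model. The number of parameters is $(2d+1)\,p(L+1)$.

Ruiz-Balet and Zuazua [17] showed that one neuron can steer finitely many points to their targets when $d\ge2$. Álvarez-López, Hadj Slimane and Zuazua [1] proved that $N$ points need at most $2\lceil N/p\rceil-1$ switches at width $p$. Exact interpolation has since been obtained for semi-autonomous models of width $2N$ [2], and for autonomous models of sufficiently large width [12].

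These results give architectures that are sufficient, but a particular dataset may need far less. The optimal design problem, raised in [1] and stated as the guiding problem of the accompanying lecture, is to interpolate a given dataset with minimal complexity. Computational methods for finding controls of minimal complexity were also asked for in [17].

We prove that this problem has no algorithmic solution. It is already impossible to decide whether three neurons are enough.

The situation for networks with discrete layers is different. Blum and Rivest [4] showed that training three threshold units is NP-complete, and training shallow ReLU networks is complete for the existential theory of the reals [3]. Both problems are decidable. So is exact interpolation by any given ReLU residual architecture, by Tarski's theorem [18].

Undecidability is known in several neighbouring settings:

- training feedforward networks with the sine activation [9];
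- reachability without a time bound, for given iterated networks and discretized neural ODEs [5];
- equations involving products of exponentials of given matrices [16].

The first and third of these obtain integers from periodicity and then invoke Hilbert's tenth problem, and [16] also exploits the arithmetic nature of $\pi$. We use both ideas. Defining multiplication from addition and divisibility, in the presence of an irrational number, goes back to Lipshitz [11].

The difficulty here is that we do not choose the dynamics. All the weights are free, there are only three neurons, and the data constrain only the endpoints of trajectories. We must therefore force every interpolating control to do arithmetic, however large its weights are. The main tool is a rigidity result: one cycle of 123 points in a plane determines a three-neuron field on that plane, up to an integer winding number.

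### 1.1. Roadmap

Section 2 states the results, first for three neurons and then for width at most two. Section 3 discusses their scope and lists open questions. Section 4 contains the proofs.

### 1.2. Notation

- $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$.
- $\Phi_t$ is the flow at time $t$ of the equation under consideration.
- A *dataset* is a finite set $\mathcal D\subset\mathbb R^d\times\mathbb R^d$, $d\ge2$, with pairwise distinct inputs and pairwise distinct targets. As in [1, 12], the target of one pair may be the input of another.
- A family $(\mathcal D_n)_{n\in\mathbb N}$ of datasets of $N$ pairs in $\mathbb R^d$ is an *arithmetic progression* if the pairs can be listed so that every coordinate is an affine function of $n$.
- A subset of $\mathbb N$ is *recursively enumerable* if some algorithm lists its elements.

## 2. Main results

### 2.1. Three neurons

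Fix $T>0$. A control *interpolates* $\mathcal D$ if $\Phi_T(\mathbf x)=\mathbf y$ for all $(\mathbf x,\mathbf y)\in\mathcal D$. An architecture interpolates $\mathcal D$ if one of its controls does. No bound is imposed on the weights.

**Problem.** Given a dataset $\mathcal D$ with rational coordinates, determine

$$
m(\mathcal D):=\min\{\,p(L+1):\ \text{the architecture }(p,L)\text{ interpolates }\mathcal D\,\}.
$$

By [1], $m(\mathcal D)\le 2N$ for a dataset of $N$ pairs, so only finitely many architectures compete. Nevertheless, the problem contains the halting problem.

**Theorem 1.** *Let $\mathcal S\subset\mathbb N$ be recursively enumerable. There exist $d$, $N$ and an arithmetic progression $(\mathcal D_n)_{n\in\mathbb N}$ of datasets of $N$ pairs in $\mathbb Z^d\times\mathbb Z^d$ such that, for every $n$, the following are equivalent:*

1. *$n\in\mathcal S$;*
2. *the autonomous architecture $(p,L)=(3,0)$ interpolates $\mathcal D_n$;*
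3. *$m(\mathcal D_n)\le3$.*

The construction has three stages. First, a cycle of points in $\mathbb R^2\times\{0\}$ forces the motion to be parallel to that plane and identifies the field on it. The other $d-2$ coordinates are then frozen and only shift the biases, through weights that remain free.

Second, we place data in parallel planes. There the points travel along triangles with rounded corners, and prescribing a displacement fixes the distance travelled modulo the perimeter. This gives divisibility relations between affine functions of the free weights.

Third, we use the irrationality of $\pi$, which enters through the corners, to express addition and multiplication of integers by such relations.

**Corollary 2.** *There exist $d$ and $N$ such that, on datasets of $N$ pairs in $\mathbb Z^d\times\mathbb Z^d$, interpolability by the architecture $(3,0)$ is undecidable. On these datasets none of the following is computable: the minimal complexity $m(\mathcal D)$, the minimal width of an autonomous interpolant, and the minimal number of switches at width three.*

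The same construction gives a lower bound on the cost of control. For a dataset interpolated by $(3,0)$, let $\operatorname{cost}(\mathcal D)$ be the infimum of $T\max_i|\mathbf w_i||\mathbf a_i|$ over the interpolating controls of that architecture.

**Corollary 3.** *Let $\mathcal S$ be recursively enumerable and undecidable, and let $\mathcal D_n$ be the datasets constructed for Theorem 1. No computable function $B:\mathbb N\to\mathbb N$ satisfies $\operatorname{cost}(\mathcal D_n)\le B(n)$ for all $n\in\mathcal S$.*

Theorem 1 can also be read as a statement about the unregularized training loss

$$
\mathcal J_n=\frac1N\sum_{(\mathbf x,\mathbf y)\in\mathcal D_n}|\Phi_T(\mathbf x)-\mathbf y|^2 .
$$

**Proposition 4.** *For the datasets constructed for Theorem 1, the infimum of $\mathcal J_n$ over the architecture $(3,0)$ is zero for every $n$. It is attained if and only if $n\in\mathcal S$.*

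The existence of a minimizer is thus undecidable even when the optimal value is known.

### 2.2. Width at most two

No fixed amount of depth allows a narrower model to behave in this way. Let

$$
\mathcal R=\big(\mathbb R,+,\cdot,<,\exp,\sin|_{[0,2\pi]},\cos|_{[0,2\pi]}\big).
$$

**Theorem 5.** *Let $p\in\{1,2\}$.*

1. *For every $L\ge0$ and every arithmetic progression of datasets, the set of $n$ such that $(p,L)$ interpolates $\mathcal D_n$ is finite or has finite complement.*
2. *For $p=1$, the minimal number of switches needed to interpolate a rational dataset is computable.*
3. *For $p=2$, the same holds if the first-order theory of $\mathcal R$ is decidable.*

*Remark.* Parts 1 and 2 are unconditional. The hypothesis of part 3 follows from Schanuel's conjecture, by a result of Macintyre and Wilkie reported in [13, proof of Theorem 3.1]. See also [7, Section 1].

## 3. Discussion

### 3.1. Conclusions

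In the worst-case bound of [1], depth and width can be exchanged for each other. For an individual dataset, the best such exchange cannot be computed.

The two resources also differ in kind. Any fixed number of layers of width two gives a family of maps that is definable in an o-minimal structure. One layer of width three can encode any recursively enumerable set. The reason is geometric: three neurons can carry a point around a closed orbit arbitrarily many times, and two cannot.

These results concern exact interpolation with unbounded weights. They do not show that fitting data up to a positive tolerance is undecidable. By Proposition 4, all of our datasets can be fitted in that sense.

### 3.2. Open questions

1. *Larger architectures.* Theorem 1 settles the minimization over all architectures, but it does not show that each architecture with $p\ge3$ has an undecidable interpolation problem. With a fourth neuron the motion need not be planar, and our rigidity argument no longer applies.
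2. *Low dimension.* Our $d$ grows with the size of a Diophantine definition of $\mathcal S$. Is $m(\mathcal D)$ computable for $d=2$?
3. *Separated data.* The construction uses targets that are also inputs. Does Corollary 2 persist when the set of inputs and the set of targets are disjoint?
4. *Other activations.* Is there an analogue for $\tanh$?

## 4. Proofs

Multiplying the $\mathbf w_i$ by a constant rescales time, so we take $T=1$. For the same reason, the flow maps of the architecture $(p,L)$ are exactly the compositions of $L+1$ time-one maps of autonomous fields of width $p$.

### 4.1. Basic dynamics

Indices $i\in\{1,2,3\}$ are read modulo 3. For $u=(u^{(1)},u^{(2)})\in\mathbb R^2$ set

$$
\lambda_1(u)=u^{(1)},\qquad \lambda_2(u)=u^{(2)},\qquad \lambda_3(u)=-u^{(1)}-u^{(2)},
$$

and let $v_1=(0,1)$, $v_2=(-1,0)$, $v_3=(1,-1)$. Then $\lambda_i(v_i)=0$ and $\lambda_{i\pm1}(v_i)=\pm1$.

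Given $\beta\in\mathbb R^3$, write $z_i=\lambda_i(u)+\beta_i$. Along the equation $\dot u=\sum_i\omega_iv_i\sigma(z_i)$ we have

$$
\dot z_i=\omega_{i-1}\sigma(z_{i-1})-\omega_{i+1}\sigma(z_{i+1}),
$$

and therefore

$$
\sum_{i=1}^3\omega_i\,\sigma(z_i)^2\quad\text{is constant along trajectories.} \tag{4.1}
$$

Our model field has three equal coefficients $\omega_i=\omega\ne0$:

$$
f_{\omega,\beta}(u)=\omega\sum_{i=1}^3v_i\,\sigma(\lambda_i(u)+\beta_i).
$$

**Lemma 6.** *Suppose that at some point $z_i=h>0$ and $z_{i\pm1}\le0$. Put $\ell=-z_{i+1}-z_{i-1}$ and*

$$
\Pi=3\ell+\tfrac{3\pi}{2}h .
$$

*The orbit of this point under $f_{\omega,\beta}$ is closed. It has a parametrization $g$, independent of $\omega$ and of minimal period $\Pi$, such that*

$$
\Phi_t(g(r))=g(r+\omega ht).
$$

*It runs through the three segments $\{z_j=h,\ z_{j\pm1}\le0\}$ in cyclic order. On the $j$-th segment $g'=v_j$ and the parameter increases by $\ell$. Between consecutive segments the parameter increases by $\pi h/2$.*

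*Proof.* It suffices to treat $\omega=1/h$ and $i=1$. While $z_2,z_3\le0$ we have $\dot z=(0,1,-1)$, so $z$ goes from $(h,-\ell,0)$ to $(h,0,-\ell)$ in time $\ell$. Restarting the clock there,

$$
z_1=h\cos(t/h),\qquad z_2=h\sin(t/h),\qquad z_3=h-\ell-z_1-z_2\le0
$$

for $0\le t\le\pi h/2$. This arc ends at $(0,h,-\ell)$, the cyclic shift of the initial point. Two repetitions close the orbit. The sign patterns of $z$ show that it does not close earlier. ∎

### 4.2. A cycle that determines the field

Fix the constants

$$
k=123,\qquad \rho=\frac{55}{4},\qquad h_0=\frac1{8-2\pi},\qquad \ell_0=3\rho-2h_0,\qquad \beta^0=(h_0-\rho)(1,1,1).
$$

They satisfy

$$
0<h_0<0.6,\qquad \ell_0>40,\qquad 3\ell_0+\tfrac{3\pi}2h_0=k. \tag{4.2}
$$

Let $o_i$ be the point with $\lambda_i(o_i)=\rho$ and $\lambda_{i\pm1}(o_i)=-\rho/2$. Define

$$
q_{i,j}=o_i+jv_i,\qquad i=1,2,3,\quad j=-20,\dots,20.
$$

These are $k$ rational points, 41 on each side of a triangle. Note that $\lambda_{i\pm1}(q_{i,j})<\rho$. The *cycle* $\mathcal C$ is the dataset

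$$
q_{i,j}\mapsto q_{i,j+1}\quad(j<20),\qquad q_{i,20}\mapsto q_{i+1,-20}.
$$

For $f_{\omega,\beta^0}$, Lemma 6 and (4.2) place all these points on one orbit, with $h=h_0$, $\ell=\ell_0$ and $\Pi=k$. After a shift of the parameter, $q_{i,j}=g(41i+j)$. Hence $f_{\omega,\beta^0}$ interpolates $\mathcal C$ exactly when $\omega h_0\in1+k\mathbb Z$. The next result is the converse.

**Proposition 7 (Rigidity).** *Let $f=\sum_{j=1}^3w_j\,\sigma(\varphi_j)$ be a field on $\mathbb R^2$, where $\varphi_j(u)=a_j\cdot u+b_j$ and the nonnegative combinations of $w_1,w_2,w_3$ fill $\mathbb R^2$. Suppose that its time-one map interpolates $\mathcal C$. Then, after permuting the neurons and moving positive factors between $w_j$ and $\varphi_j$,*

$$
w_j=\omega v_j,\qquad \varphi_j=\lambda_j+h_0-\rho,\qquad \omega h_0\in1+k\mathbb Z .
$$

*Proof.* The points $q_{i,j}$ lie on one closed orbit $\Gamma$, of minimal period $\tau>0$. The map $\Phi_1$ acts on $\Gamma\cong\mathbb R/\tau\mathbb Z$ by translation, and these points form one of its orbits. They are therefore a coset of the subgroup of order $k$, and they cut $\Gamma$ into $k$ arcs of duration $\tau/k$.

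We use a standard fact from Poincaré–Bendixson theory [8, Chapter 16]: a closed orbit of a Lipschitz planar field meets a transversal segment at most once. Here a segment is transversal if the normal component of the field vanishes nowhere on it.

*Step 1: $\Gamma$ consists of at most twelve arcs on which the field is affine.* We claim that $\Gamma\cap\{\varphi_j>0\}$ has at most two components. Suppose that it has at least three. Then $a_j\ne0$. By Sard's theorem in one variable, the $C^1$ function $t\mapsto\varphi_j(u(t))$ has arbitrarily small regular values $\varepsilon>0$. For a small such value, $\Gamma$ meets the line $\{\varphi_j=\varepsilon\}$ in at least six points where $a_j\cdot f\neq0$.

On this line, $a_j\cdot f$ is continuous and piecewise affine. It has at most three pieces, since only the other two neurons create breakpoints. Its zero set has at most three components, so the complement consists of at most four intervals. Two of the six points lie in the same interval, which contradicts the fact quoted above. This proves the claim.

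Cut $\Gamma$ at the boundary points of the three sets $\Gamma\cap\{\varphi_j>0\}$, adding cuts if there are fewer than two. This gives at most twelve closed arcs, each traversed injectively. Each arc lies in a closed convex set on which every $\varphi_j$ has a constant weak sign. On that set $f$ is affine.

*Step 2: $\Gamma$ runs along each side with constant velocity.* Fix $i$. Since $41>3\cdot12$, one arc contains four of the points $q_{i,j}$. Let $B$ be the linear part of $f$ on the corresponding convex set. Along the arc, $\dot u(t)=e^{tB}\dot u(0)\ne0$. By Rolle's theorem, $\psi(t)=\lambda_i(\dot u(t))$ has at least three zeros.

Suppose that $B$ has nonreal eigenvalues $\mu\pm\mathrm i\nu$, with $\nu>0$. Then the zeros of $\psi$ are $\pi/\nu$ apart, so the arc contains two points $u(t)$ and $u(t+2\pi/\nu)$. If $u_*$ is the zero of the affine field, then

$$
u(t+2\pi/\nu)-u_*=e^{2\pi\mu/\nu}\,(u(t)-u_*).
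$$

The two points are distinct and lie on one open ray from $u_*$. The segment joining them lies in the convex set. It is transversal because $B$ has no real eigenvector. This is a contradiction.

So $B$ has real eigenvalues. The function $\psi$ then solves a second-order linear equation with real characteristic roots and has three zeros, so it vanishes identically. The arc is thus a segment of the line $\{\lambda_i=\rho\}$, and it contains three consecutive points $q_{i,j},q_{i,j+1},q_{i,j+2}$.

No other point of the cycle lies between these, so both steps take time $\tau/k$. The speed is a nonvanishing affine function of the position. If it were not constant, the two travel times would differ. Hence

$$
f=c_iv_i\ \text{ on } I_i:=[q_{i,j},q_{i,j+1}],\qquad |c_i|=k/\tau .
$$

From $\Phi_1(q_{i,j})=q_{i,j+1}=\Phi_{1/c_i}(q_{i,j})$ we get $1-1/c_i\in\tau\mathbb Z$, that is, $c_i\in1+k\mathbb Z$. A number and its negative cannot both lie in $1+k\mathbb Z$. Therefore $c_1=c_2=c_3=:c$.

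*Step 3: exactly one neuron acts on each of these segments.* Shrink $I_i$ to a nondegenerate segment on which each $\varphi_j$ is either everywhere positive or everywhere nonpositive. Let $J_i\neq\emptyset$ be the set of indices of the positive ones. Differentiating $f$ along $I_i$ gives

$$
\sum_{j\in J_i}(a_j\cdot v_i)\,w_j=0. \tag{4.3}
$$

Thus $f=cv_i$ along the line of $I_i$ for as long as the set of active neurons remains $J_i$. Since $\Gamma$ is bounded, this set must change in both directions.

The linear relations among $w_1,w_2,w_3$ form a one-dimensional space. Writing $-\sum_j w_j$ as a nonnegative combination shows that this space contains a relation with strictly positive coefficients. So if the coefficients in (4.3) are not all zero, then $J_i=\{1,2,3\}$ and the three numbers $a_j\cdot v_i$ have the same strict sign. In that case all neurons stay active along a half-line, which we have excluded.

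Hence $a_j\cdot v_i=0$ for $j\in J_i$, and the active set can change only when a new neuron turns on. This must happen in both directions. So there are indices $j',j''\notin J_i$ with $a_{j'}\cdot v_i>0>a_{j''}\cdot v_i$, and $J_i$ has exactly one element.

The outer weight of that neuron is parallel to $v_i$. The three sets $J_i$ are therefore distinct, and we relabel so that $J_i=\{i\}$. Since $a_i\cdot v_i=0$, the function $\varphi_i$ is an affine function of $\lambda_i$. It is positive on $I_i$, where $\lambda_i=\rho$, and nonpositive on $I_{i+1}$, where $\lambda_i<\rho$. Its slope is thus positive. After rescaling,

$$
\varphi_i=\lambda_i+h_i-\rho,\qquad w_i=\omega_iv_i,\qquad h_i>0,\qquad \omega_ih_i=c .
$$

*Step 4: the constants.* On $I_i$ the first integral (4.1) equals $\omega_ih_i^2=ch_i$. So the $h_i$ have a common value $h$, and the $\omega_i$ have a common value $\omega$. Lemma 6 applies with $\ell=3\rho-2h$ and gives

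$$
k=|c|\tau=\Pi=9\rho-\tfrac34(8-2\pi)h .
$$

Since $9\rho-k=3/4$, we obtain $h=h_0$. ∎

We now write $\mathbb R^d=\mathbb R^2\times\mathbb R^{d-2}$ and $\mathbf x=(u,s)$, and we place $\mathcal C$ in the plane $s=0$.

**Lemma 8.** *The autonomous three-neuron fields on $\mathbb R^d$ that interpolate $\mathcal C$ are exactly*

$$
\dot u=f_{\omega,\ \beta^0+\Xi s}(u),\qquad \dot s=0, \tag{4.4}
$$

*where $\Xi\in\mathbb R^{3\times(d-2)}$ is arbitrary and*

$$
\omega=(1+kM)/h_0,\qquad M\in\mathbb Z. \tag{4.5}
$$

*Every three-neuron control that generates such a field satisfies $|\omega|\le\max_i|\mathbf w_i||\mathbf a_i|$.*

*Proof.* Since $\sigma\ge0$, each displacement $\Phi_1(\mathbf x)-\mathbf x$ is a nonnegative combination of $\mathbf w_1,\mathbf w_2,\mathbf w_3$. The displacements in $\mathcal C$ include the three vectors $(v_i,0)$. So the cone generated by the $\mathbf w_i$ contains the plane $\mathbb R^2\times\{0\}$.

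A cone generated by independent vectors contains no line. Hence the $\mathbf w_i$ are dependent, and their span is exactly this plane. Thus $\dot s=0$, and Proposition 7 applies to the field on $s=0$. The components of the rescaled $\mathbf a_i$ in the $s$-directions are the rows of $\Xi$.

The products $|\mathbf w_i||\mathbf a_i|$ are unchanged by the rescaling. After it, $|\mathbf w_1|=|\omega|$ and $|\mathbf a_1|\ge1$, which gives the bound. The converse was noted before Proposition 7. ∎

### 4.3. Probes

Let $i\in\{1,2,3\}$, $s\in\mathbb Q^{d-2}\setminus\{0\}$ and $\delta\in[1,3]\cap\mathbb Q$. The *probe* $(i,s,\delta)$, on side $i$ and in the slice $s$, consists of the two pairs

$$
(o_i-\delta v_i,\,s)\mapsto(o_i,\,s),\qquad (o_i,\,s)\mapsto(o_i+\delta v_i,\,s).
$$

Let $\gamma=3+3\pi/2$. For a field (4.4), write $\xi=\Xi s$ and define linear functions of $s$ by

$$
kP_i(s)=\gamma\xi_i-3(\xi_1+\xi_2+\xi_3).
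$$

When (4.5) holds, we also set

$$
kE_i(s)=\omega\xi_i-kMP_i(s).
$$

**Lemma 9.** *A field (4.4)–(4.5) interpolates the probe $(i,s,\delta)$ if and only if*

$$
h_0+\xi_i>0,\qquad \xi_{i\pm1}\le\ell_0/2-\delta, \tag{4.6}
$$

*and*

$$
E_i(s)-\frac{\delta-1}{k}\in\big(1+P_i(s)\big)\mathbb Z. \tag{4.7}
$$

*Moreover, (4.6) implies $k(1+P_i(s))>6$.*

*Proof.* At the point $(o_i+tv_i,s)$ we have

$$
z_i=h_0+\xi_i,\qquad z_{i\pm1}=\xi_{i\pm1}-\ell_0/2\pm t.
$$

If the probe is interpolated, then by (4.1) the sum $\sum_j\sigma(z_j)^2$ takes the same value at $t=-\delta,0,\delta$. Each term is convex in $t$. So the sum is constant on $[-\delta,\delta]$, and each term is affine there. This forces $z_{i\pm1}\le0$ on that interval. Since the points move, $z_i>0$. This is (4.6).

Now assume (4.6). The three points of the probe lie on a straight segment of an orbit from Lemma 6, with

$$
h=h_0+\xi_i,\qquad \ell=\ell_0-\xi_{i+1}-\xi_{i-1}\ge2,\qquad \Pi=k(1+P_i(s))>6. \tag{4.8}
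$$

The probe is interpolated exactly when $\omega h-\delta\in\Pi\mathbb Z$. By (4.5), $\omega h=M\Pi+1+kE_i(s)$, so this condition is (4.7). ∎

### 4.4. Construction of the datasets

We use the Davis–Putnam–Robinson–Matiyasevich theorem [14]: for every recursively enumerable $\mathcal S$ there is an integer polynomial $F$ such that $n\in\mathcal S$ if and only if $F(n,\cdot)$ has a zero with entries in $\mathbb N_0$.

Move the negative terms of $F$ to the other side, and introduce an unknown for each intermediate sum and product. This gives a system $\Sigma_n$ that is solvable in $\mathbb N_0$ exactly when $n\in\mathcal S$. It consists of the equation $X_0=n$ and a fixed finite list of equations of the forms

$$
X=1\ \ (\text{for unknowns other than }X_0),\qquad X+Y=Z,\qquad XY=Z .
$$

The *registers* are the unknowns of $\Sigma_n$, together with one auxiliary symbol for each product equation. Consider the rational vector space with basis

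$$
H_1,\ V_1,\ H_*,\ V_*,\quad\text{and}\quad H_X,\ V_X\ \text{ for each register }X.
$$

We identify the basis vectors other than $H_1$ with the standard basis of $\mathbb R^{d-2}$. This fixes $d$. A general vector is written $U=rH_1+s$, and $s_*$ denotes its $H_*$-coefficient.

For $r>0$ and $\eta\in\{0,1\}$, the *test* $[U;\eta]$ is the probe

$$
\Big(1,\ \frac sr,\ 1+\frac{s_*+k\eta}{r}\Big).
$$

We abbreviate $[U;0]$ to $[U]$. Each field (4.4)–(4.5) defines a linear map into $\mathbb R^2$,

$$
\Lambda(U)=\big(r+P_1(s),\ E_1(s)-s_*/k\big),\qquad \Lambda(H_1)=(1,0).
$$

Write $\Lambda(U)=(Q,E)$. For the test $[U;\eta]$, condition (4.6) implies $Q>0$, and condition (4.7), multiplied by $r$, reads

$$
E-\eta\in Q\,\mathbb Z. \tag{4.9}
$$

Thus $[U]$ requires the planar vector $\Lambda(U)$ to have integer slope.

For $j\in\{0,1,2\}$, put $G_j=H_1+jV_1$. Let $\mathcal L_j(U)$ denote the three tests

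$$
[U+G_j],\qquad [U+2G_j],\qquad [U+G_j+H_*+jV_*].
$$

The dataset is the union of $\mathcal C$ and the following blocks.

- **(B1)** For $r=1,2$: the probes $(1,H_*/r,1+1/r)$, $(2,H_*/r,1)$ and $(3,H_*/r,1)$.
- **(B2)** The tests $[kH_1+V_1;1]$, $[2kH_1+V_1;1]$, $[kH_1+H_*+V_1;1]$, $[H_1+V_1]$ and $[H_1+2V_1]$.
- **(B3)** For $j,t\in\{1,2\}$: the test $[H_*+jV_*+tG_j]$.
- **(B4)** For each register $X$ and $j=0,1,2$: the tests $\mathcal L_j(H_X+jV_X)$.
- **(B5)** For each unknown $X$: the test $[H_1+V_X]$.
- **(B6)** For each equation $X=c$, where $c$ is $1$ or $n$: the tests $\mathcal L_0(V_X-cV_1)$. For each equation $X+Y=Z$: the tests $\mathcal L_0(V_X+V_Y-V_Z)$.
- **(B7)** For each equation $XY=Z$, with auxiliary register $R$: the tests $[H_1+H_*+V_X+V_R]$, $[2H_1+H_*+2V_X+V_R]$ and $[H_1+H_Y+H_*+V_X+V_Z+V_R]$.
- **(B8)** For $j=1,\dots,9$: the tests $[H_1+jV_1]$ and $[kH_1+(kj+1)V_1;1]$.

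Every probe in this list has a nonzero slice and $\delta\in[1,3]$.

We check that the union is a dataset. Probes in different slices, or on different sides, share no point. The tests with $\eta=1$ lie in pairwise distinct slices, whose $V_1$-coordinates are not in $\frac12\mathbb Z$. Every other probe on side 1 has a slice with coordinates in $\frac12\mathbb Z$, and its $\delta$ equals one plus the $H_*$-coordinate of that slice. Hence two probes with the same side and slice coincide. So the inputs are distinct, and the targets are distinct.

Only the three tests $\mathcal L_0(V_{X_0}-nV_1)$ depend on $n$, and they depend on it affinely. No other test has both a negative $V_1$-coefficient and a nonzero $V_{X_0}$-coefficient. The number $N$ of pairs is therefore independent of $n$.

Finally, multiplying all coordinates by $8k$ gives integer datasets $\mathcal D_n$. A dilation preserves every architecture and the products $|\mathbf w_i||\mathbf a_i|$. We may therefore work with the undilated data from now on.

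### 4.5. Proof of Theorem 1

A nonzero real number can be an integer multiple of two positive numbers only if their ratio is rational. This has two consequences, in which all moduli are assumed positive.

- **(a)** If $e\in(Q+t)\mathbb Z$ for two distinct rationals $t$, then either $e=0$, or both $Q$ and $e$ are rational.
- **(b)** If in addition $e\in(Q+t'+\alpha)\mathbb Z$, with $t'$ rational and $\alpha$ irrational, then $e=0$.

**Proof that 2 implies 1.** By Lemma 8, an interpolating field has the form (4.4)–(4.5).

*Step 1: (B1) gives $\Lambda(H_*)=(\alpha,0)$ with $\alpha$ irrational.* In this step $P_i$ and $E_i$ denote the values at $s=H_*$. Let $(\eta_1,\eta_2,\eta_3)=(1/k,0,0)$. Lemma 9 gives

$$
E_i-\eta_i\in(r+P_i)\mathbb Z,\qquad r=1,2,\quad i=1,2,3. \tag{4.10}
$$

By (a), every $E_i$ is rational, and $E_i=\eta_i$ whenever $P_i$ is irrational.

Let $\bar P$ and $\bar E$ be the averages over $i$. The definitions of $P_i$ and $E_i$ give

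$$
\bar E=\Big(\frac{\omega}{\gamma-9}-M\Big)\bar P,\qquad 
E_i-\bar E=\Big(\frac\omega\gamma-M\Big)(P_i-\bar P). \tag{4.11}
$$

The first coefficient equals $-\frac43(1+kM)-M$, which is a nonzero rational. So $\bar P$ is rational. The second coefficient is irrational, because $\pi$ is irrational and

$$
\frac\omega\gamma=(1+kM)\,\frac{8-2\pi}{3+3\pi/2}.
$$

It follows that $P_i$ is rational if and only if $P_i=\bar P$.

Suppose that $P_1=\bar P$. There are two cases.

- If $P_2\ne P_3$, both differ from $\bar P$, so both are irrational. Then $E_2=E_3=0$, which contradicts (4.11).
- If $P_2=P_3$, then all the $P_i$ are equal, and so are all the $E_i$. Now (4.10) gives $1/k\in(1+P_1)\mathbb Z$, which contradicts $k(1+P_1)>6$.

Hence $\alpha:=P_1$ is irrational and $E_1=1/k$, as claimed.

*Step 2: (B2) gives $\Lambda(V_1)=(0,1)$.* Write $\Lambda(V_1)=(a,e)$. By (4.9), the number $e-1$ is an integer multiple of each of $a+k$, $a+2k$ and $a+k+\alpha$. So $e=1$ by (b). The fourth test then makes $1+a$ the reciprocal of a positive integer. The fifth gives $1+2a>0$. Thus $a=0$.

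*Step 3: (B3) gives $\Lambda(V_*)=(0,\alpha)$.* Write $\Lambda(V_*)=(a,e)$. Subtracting $jQ$ from $E$ in (4.9), we find

$$
j(e-\alpha-ja)\in(\alpha+ja+t)\mathbb Z,\qquad j,t\in\{1,2\}.
$$

By (a), for each $j$ either $e=\alpha+ja$, or both $e$ and $\alpha+ja$ are rational. If $e$ were rational, then $\alpha+a$ and $\alpha+2a$ would both be rational, and so would $\alpha$. Hence $e$ is irrational and $e=\alpha+a=\alpha+2a$. This gives $a=0$ and $e=\alpha$.

*Step 4: registers and linear equations.* Suppose that the tests $\mathcal L_j(U)$ belong to the dataset, and let $\Lambda(U)=(Q,E)$. By Steps 1–3, the number $E-jQ$ is an integer multiple of each of $Q+1$, $Q+2$ and $Q+1+\alpha$. By (b),

$$
E=jQ. \tag{4.12}
$$

For a register $X$, write $\Lambda(H_X)=(x,e)$ and $\Lambda(V_X)=(a,e')$. Applying (4.12) to (B4) gives $e=0$, $e'=x+a$ and $e'=x+2a$. Therefore

$$
\Lambda(H_X)=(x,0),\qquad \Lambda(V_X)=(0,x). \tag{4.13}
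$$

We call $x$ the value of the register, and from now on denote it by the letter $X$ itself.

If $X$ is an unknown, then (B5) gives $X\in\mathbb Z$. The test $[H_X+H_1]$ in (B4) gives $X>-1$. So $X\in\mathbb N_0$. By (4.12), block (B6) shows that all the linear equations of $\Sigma_n$ hold.

*Step 5: products.* Subtract $XQ$ from $E$ in the first two tests of (B7). This shows that $R-X\alpha$ is an integer multiple of both $1+\alpha$ and $2+\alpha$. By (a), $R=X\alpha$. The same subtraction in the third test gives

$$
Z-XY\in(1+Y+\alpha)\mathbb Z .
$$

The left side is an integer and the modulus is irrational, so $Z=XY$. We have found a solution of $\Sigma_n$, and hence $n\in\mathcal S$.

**Proof that 1 implies 2.** Fix a solution of $\Sigma_n$. Let $M$ be a large positive integer and define $\omega$ by (4.5). By Lemma 8, the cycle $\mathcal C$ is interpolated for every $\Xi$. We choose $\Xi$ column by column.

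For the column $\xi=\Xi H_*$ we solve $(E_1,E_2,E_3)=(1/k,0,0)$, that is,

$$
(\omega-M\gamma)\,\xi+3M(\xi_1+\xi_2+\xi_3)(1,1,1)=(1,0,0).
$$

The matrix of this system is symmetric, with eigenvalues $\omega-M\gamma$ and $\omega-M\gamma+9M$. Both exceed $(k-\gamma)M$. So a solution exists, and it tends to zero as $M\to\infty$.

Put $\alpha=P_1(H_*)$. Then $\Lambda(H_*)=(\alpha,0)$ and $\alpha\to0$. Give each unknown its value in the chosen solution. Give the auxiliary register of $XY=Z$ the value $X\alpha$.

For the remaining basis vectors we want $\Lambda(V_1)=(0,1)$, $\Lambda(V_*)=(0,\alpha)$ and (4.13). A prescribed value $(Q,E)$ is produced by the column

$$
\xi_1=\frac{k(E+MQ)}{\omega},\qquad \xi_2=\xi_3=\frac\pi4\xi_1-\frac k6Q. \tag{4.14}
$$

With these choices, the left side of (4.7) vanishes for the probes in (B1). In each of the other tests, the quotient $(E-\eta)/Q$ is an integer:

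| Block | (B2) | (B3), (B4), (B8) | (B5), (B7) | (B6) |
|---|---|---|---|---|
| Quotient | $0,0,0,1,2$ | $j$ | $X$ | $0$ |

It remains to verify (4.6). As $M\to\infty$ we have $kM/\omega\to h_0$. By (4.2) and (4.14), for an unknown $X$ the column of $H_X$ tends to $X\cdot(h_0,-\ell_0/2,-\ell_0/2)$. All other columns tend to zero.

The vectors $H_X$ have nonnegative coefficients in all slices. So for each probe,

$$
\Xi s\longrightarrow t\,(h_0,-\ell_0/2,-\ell_0/2)\qquad\text{for some }t\ge0,
$$

and $t=0$ for the probes on sides 2 and 3. Since $\delta\le3<\ell_0/2$, the inequalities (4.6) hold strictly in the limit. There are finitely many probes, so for large $M$ Lemma 9 shows that all of them are interpolated.

**Proof that 2 and 3 are equivalent.** Statement 2 clearly implies statement 3. An architecture with $p(L+1)\le3$ is contained in $(3,0)$ or in $(1,2)$. It therefore suffices to show that $(1,2)$ never interpolates the dataset.

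The time-one map of one neuron is

$$
\mathbf x\mapsto\mathbf x+\tilde{\mathbf w}\,\sigma(\mathbf a\cdot\mathbf x+b),\qquad 
\tilde{\mathbf w}=\frac{e^{\mathbf a\cdot\mathbf w}-1}{\mathbf a\cdot\mathbf w}\,\mathbf w, \tag{4.15}
$$

where the quotient is read as 1 if $\mathbf a\cdot\mathbf w=0$. On any line, a composition of three such maps is piecewise affine with at most eight pieces.

Block (B8) contains the eighteen collinear inputs $(o_1,tV_1)$ with

$$
t=1,\ 1+\tfrac1k,\ 2,\ 2+\tfrac1k,\ \dots,\ 9,\ 9+\tfrac1k.
$$

Their displacements alternate between $(v_1,0)$ and $(2v_1,0)$. One of the eight pieces would contain three consecutive inputs, which is impossible for an affine map. ∎

### 4.6. Proofs of Corollaries 2 and 3 and Proposition 4

*Proof of Corollary 2.* Apply Theorem 1 to the halting set. Each of the listed quantities determines whether $n\in\mathcal S$. ∎

*Proof of Corollary 3.* Take any interpolating control of architecture $(3,0)$, and the solution of $\Sigma_n$ extracted from it in Section 4.5. For an unknown $X$, the slice $s=V_X$ of (B5) has $P_1(s)=0$ and $E_1(s)=X$. Hence $kX=\omega\xi_1$.

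By (4.8), the orbit of this probe has $\Pi=k$. So $0<h_0+\xi_1\le2k/(3\pi)$, and in particular $|\xi_1|\le k$. Lemma 8 now gives

$$
X\le|\omega|\le\max_i|\mathbf w_i||\mathbf a_i|.
$$

If a computable bound $B$ existed, we could decide whether $n\in\mathcal S$ by searching for a solution of $\Sigma_n$ with entries at most $B(n)+1$. ∎

*Proof of Proposition 4.* We use a dense winding on a torus, a device familiar from approximation by networks of fixed size [19].

Consider the fields (4.4) with arbitrary $\omega>0$, and with $\Xi$ so small that (4.6) holds for all probes. Each probe then lies on a closed orbit that does not depend on $\omega$. By (4.8), in unit time its points make $\omega\theta_{i,s}$ turns, where

$$
\theta_{i,s}=\frac{h_0+(\Xi s)_i}{k\,(1+P_i(s))}.
$$

The points of $\mathcal C$ make $\omega\theta_0$ turns, with $\theta_0=h_0/k$. For fixed $\Xi$, the loss is a continuous function of these numbers modulo 1. This function vanishes at a point of the torus: take $1/k$ for $\mathcal C$, and $\delta/\Pi$ for each probe. By Kronecker's theorem, it suffices to choose $\Xi$ so that $\theta_0$ and the $\theta_{i,s}$ are linearly independent over $\mathbb Q$.

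Regard them as rational functions of $\Xi$. We have $kP_i(s)=\zeta_i\cdot\Xi s$, where $\zeta_i=\gamma e_i-3(1,1,1)$ and $e_i$ is the $i$-th basis vector of $\mathbb R^3$. The $\zeta_i$ are pairwise nonparallel, and distinct probes have distinct $(i,s)$ with $s\ne0$. So the denominators vanish on distinct hyperplanes. Since $e_i$ is not parallel to $\zeta_i$, no numerator cancels its denominator.

Thus each $\theta_{i,s}$ has a pole that none of the other functions has. Together with the nonzero constant $\theta_0$, these functions are linearly independent. Each of the countably many nontrivial rational relations therefore holds only on a null set, and almost every small $\Xi$ is suitable.

So $\inf\mathcal J_n=0$. The statement on attainment follows from Theorem 1. ∎

### 4.7. Proof of Theorem 5

For $p=1$, the maps (4.15) are exactly the maps

$$
\mathbf x\mapsto\mathbf x+\tilde{\mathbf w}\,\sigma(\mathbf a\cdot\mathbf x+b)\qquad\text{with}\qquad 1+\mathbf a\cdot\tilde{\mathbf w}>0.
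$$

Indeed, $\mathbf w$ is recovered from $\mathbf a\cdot\mathbf w=\log(1+\mathbf a\cdot\tilde{\mathbf w})$. Interpolability by $(1,L)$ is therefore expressed by a first-order formula over the ordered field of real numbers. For rational data it is decidable by Tarski's theorem [18]. Trying $L=0,1,2,\dots$ terminates by [1], which proves part 2.

For $p=2$, write one layer as $\dot{\mathbf x}=W\sigma(A\mathbf x+\mathbf b)$, with $\sigma$ applied componentwise. The vector $z=A\mathbf x+\mathbf b\in\mathbb R^2$ solves

$$
\dot z=AW\sigma(z).
$$

If $z(0)$ is in the closed negative quadrant, then $\mathbf x$ does not move. Otherwise $z$ never enters that quadrant, because it consists of equilibria. The polar angle of $z$ then stays in $(-\pi/2,\pi)$. By homogeneity this angle solves an autonomous scalar Lipschitz equation, so it is monotone.

Hence $[0,1]$ splits into at most three intervals, on each of which $z$ stays in one closed quadrant. On such an interval $\sigma(z)=Dz$, for a diagonal matrix $D$ with entries 0 and 1. With $B=AWD$,

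$$
z(t_0+t)=e^{tB}z(t_0),\qquad 
\mathbf x(t_0+t)=\mathbf x(t_0)+WD\int_0^te^{rB}\,dr\ z(t_0).
$$

If $B$ has nonreal eigenvalues $\mu\pm\mathrm i\nu$ with $\nu>0$, then $\nu t<\pi$, because $e^{\pi B/\nu}$ is a negative multiple of the identity.

Whether the eigenvalues are distinct, repeated or nonreal, the usual formulas for functions of a $2\times2$ matrix apply. They express both right-hand sides through field operations, square roots, $\exp$, and the values of $\sin$ and $\cos$ on $[0,\pi]$. We now quantify over the endpoints of the intervals and over the finitely many choices of quadrants, and require that $z$ stay in the chosen quadrant on each interval. This gives a first-order formula in $\mathcal R$ for the relation $\Phi_1(\mathbf x)=\mathbf y$, with the weights as free variables.

Composing $L+1$ layers and quantifying over the weights, we find that the set of datasets interpolated by $(2,L)$ is definable in $\mathcal R$. The defining formula can be computed from $d$, $N$ and $L$. Part 3 now follows in the same way as part 2.

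Finally, $\mathcal R$ is o-minimal, being a reduct of $\mathbb R_{\mathrm{an},\exp}$ [15]. This means that every subset of $\mathbb R$ definable with parameters is a finite union of points and intervals. For $p\in\{1,2\}$, apply this to the set of real $n$ for which $(p,L)$ interpolates the pairs of the progression. Its intersection with $\mathbb N$ is finite or cofinite, which proves part 1. ∎

## References

[1] A. Álvarez-López, A. Hadj Slimane, E. Zuazua, Interplay between depth and width for interpolation in neural ODEs, *Neural Networks* 180 (2024), 106640. Lecture of the same title by A. Álvarez-López, X Partial Differential Equations, Optimal Design and Numerics, August 22, 2024.

[2] A. Álvarez-López, L. Liverani, E. Zuazua, Constructive interpolation and generalization rates for neural ODEs: a control perspective, arXiv:2606.00469.

[3] D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, S. Weber, Training fully connected neural networks is ∃ℝ-complete, *NeurIPS*, 2023.

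[4] A. Blum, R. Rivest, Training a 3-node neural network is NP-complete, *Neural Networks* 5 (1992), 117–127.

[5] O. Bournez, J. Cohen, A. Wurm, Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification, arXiv:2611.02840.

[6] R. T. Q. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud, Neural ordinary differential equations, *NeurIPS*, 2018.

[7] V. Chonev, J. Ouaknine, J. Worrell, On the Skolem problem for continuous linear dynamical systems, *ICALP*, 2016.

[8] E. A. Coddington, N. Levinson, *Theory of Ordinary Differential Equations*, McGraw-Hill, 1955.

[9] T. Hankala, M. Hannula, J. Kontinen, J. Virtema, Complexity of neural network training and ETR: extensions with effectively continuous functions, arXiv:2305.11833.

[10] K. He, X. Zhang, S. Ren, J. Sun, Deep residual learning for image recognition, *CVPR*, 2016.

[11] L. Lipshitz, Undecidable existential problems for addition and divisibility in algebraic number rings, *Trans. Amer. Math. Soc.* 241 (1978), 121–128.

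[12] Q. Liu, Q. Lü, E. Zuazua, Autonomous flows: exact finite interpolation and uniform approximation obstructions, arXiv:2609.14002.

[13] A. Macintyre, Turing meets Schanuel, *Ann. Pure Appl. Logic* 167 (2016), 901–938.

[14] Yu. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, 1993.

[15] L. van den Dries, C. Miller, On the real exponential field with restricted analytic functions, *Israel J. Math.* 85 (1994), 19–56.

[16] J. Ouaknine, A. Pouly, J. Sousa-Pinto, J. Worrell, Solvability of matrix-exponential equations, *LICS*, 2016.

[17] D. Ruiz-Balet, E. Zuazua, Neural ODE control for classification, approximation, and transport, *SIAM Review* 65 (2023), 735–773.

[18] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, 1951.

[19] D. Yarotsky, Elementary superexpressive activations, *ICML*, 2021.
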